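# The Tails Cannot Hide: Every Learnable Task Admits a Federated Backdoor Alarm

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge-case backdoors corrupt a federated model on rare inputs. Wang et al. left open whether any defense can withstand them, and observed that existing defenses shut out honest users with unusual data. We study this question for $K$ clients with arbitrarily different data and noiseless labels, of whom $f$ may be attackers.

Our main result is that every learnable task admits an *alarm*. For a task with $q$ labels and dimension $d$, a single defense outputs a classifier together with a suspicion score. For every $\alpha$, all but
$$O\big(fd\,[\log(q/\alpha)+(\log\log K)^2]\big)$$
clients receive two guarantees. Under every attack, every misclassified input of the client is flagged, however rare it is. At most an $\alpha$ fraction of the client's data can be flagged at all. The bound does not depend on model capacity or on the size of the local data sets. For binary tasks it is optimal up to the additive doubly logarithmic term.

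Prevention cannot match this guarantee. On a task of dimension one, every defense leaves about half of the clients exposed to a single attacker. More generally, the optimal number of clients exposed to backdoors of mass above $p$ is $\Theta(\min\{K,fd\log(1/p)\})$ in the worst case over binary tasks.

## 1 Introduction

Federated learning (FL) trains one model on data held by many devices that the service provider does not control. A few dishonest devices can use this to plant a backdoor, that is, a chosen error on chosen inputs [2]. Norm clipping, added noise and robust aggregation stop the simplest attacks [3, 4].

Wang et al. [1] showed experimentally that these defenses can be circumvented when the backdoor targets *edge cases*: natural inputs from the tail of the distribution. They argued that preventing backdoors is as hard as preventing adversarial examples, and that backdoors of exponentially small measure are hard to detect. They also found that stricter defenses discard honest clients with unusual data. The existence of a successful defense was left as an open problem.

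Some clients must be given up, because $f$ honest users with unique data can look exactly like $f$ attackers. So the problem is quantitative. How many honest clients must a defense fail, and must that number grow as the attacker moves further into the tail? We show that it must grow if the defense has to *prevent* every error. It need not grow if the defense only has to *flag* every error.

**Our contributions.** We measure a task by a dimension $d$ that governs how many examples are needed to learn it without attackers. This can be far smaller than the capacity of any architecture that represents the task. We assume no similarity between clients and no trusted data at the server.

**Theorem 1** (informal). *Every learnable task has a defense under which all but about $fd\log(1/\alpha)$ clients are never misclassified without an alarm, and see alarms on at most an $\alpha$ fraction of their data. One defense achieves this for all $\alpha$ simultaneously.*

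**Theorem 2** (informal). *On some tasks, every protocol leaves $\Omega(\min\{K,fd\log(1/p)\})$ clients exposed to black-box backdoors of mass above $p$.*

**Proposition 1** (informal). *Preventing all backdoors by $f$ attackers among $K$ clients is equivalent, up to constants, to adversarially robust learning from about $K/f$ examples.*

**Proposition 2** (informal). *For a fixed $p$, the bound of Theorem 2 is attained by calling an ordinary learner as a subroutine.*

Theorem 1 is the main result. The other three locate the limits of prevention, and show that Theorem 1 is nearly optimal.

**The implications for fairness and robustness.** Our bounds count together the clients that can be backdoored and the clients that the defense itself fails to serve. They therefore quantify the trade-off observed in [1]. Statistically, prevention costs as much as adversarially robust learning, while detection costs little more than ordinary learning. For a protected client, the most an attacker can achieve is to trigger alarms on a small part of its data.

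**Related Work.** Known FL defenses certify against backdoors of bounded magnitude [5], use clean data at the server [6], or assume bounded heterogeneity [7]. Voting over models trained on small subsets is due to Cao et al. [8] in FL and to Levine and Feizi [9] in data poisoning. We use it as our outer layer. For i.i.d. examples and a corrupted fraction $\eta$, Hanneke et al. [10] proved that the optimal error under targeted poisoning is $\Theta(\eta d)$. That bound is an average over test points, so it allows every client to have a vulnerable tail. The scaling $K/f$ in Proposition 1 is in the spirit of the lethal dose conjecture [11].

The closest positive results are recent. Montasser [12] proved that bagging robustly learns any class of *total* functions with sample complexity linear in its VC dimension; see also [13, 14]. Those bounds depend on the capacity of the class. We work with the *partial* concept classes of Alon et al. [15], which can have dimension one while all of their total extensions have arbitrarily large VC dimension. Theorem 2 shows that the guarantee of [12] fails in this generality, and Theorem 1 recovers it up to alarms. Related logarithmic factors appear for finite perturbation sets [17] and in domain generalization [18].

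Abstention has been studied in several forms. Reliable learners [20, 21] abstain wherever plausible hypotheses disagree, which can be almost everywhere even in dimension one. Goldwasser et al. [22] receive the test inputs in advance. Goel et al. [23] work online, and their use of a shattering potential to decide when to abstain is a precursor of our test. Tramèr [24] relates detection to classification at half the perturbation radius, using metric structure that our clients lack. The hardness results of [1, 25] concern auditing a given model, whereas our defense builds the model and the alarm together.

Our proofs also use multiplicative weights [19], the indistinguishability of attackers from unusual clients [7], conflicts between neighboring samples as in [16], and the correlations of Popescu and Rohrlich [26].

## 2 Backdoor alarms for Federated Learning

Let $\mathcal X$ be a finite input set and $\mathcal Y$ a set of $q\ge2$ labels. No bound depends on $|\mathcal X|$. Logarithms are in base 2.

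A *task* is a set $\mathcal H$ of maps $c:\mathcal X\to\mathcal Y\cup\{*\}$. The value $c(x)=*$ means that $x$ does not occur when $c$ is the truth. A set of examples $(x,y)$ is *realizable* if some $c\in\mathcal H$ gives each of them its label.

The *dimension* of $\mathcal H$ is the largest number $d$ of inputs, each with a pair of distinct labels, such that all $2^d$ choices of labels are realizable. This is the Natarajan dimension, and we assume $d\ge1$. For $q=2$ it is the VC dimension, and the one-inclusion learner has expected error at most $d/(n+1)$ from $n$ examples of any realizable distribution [15, 27].

A *population* is a list $D_1,\dots,D_K$ of distributions on examples whose supports have a realizable union. Client $i$ knows $D_i$. For instance, $D_i$ may be uniform on its local data set.

A *defense* is any protocol between the server and the clients that ends with a classifier $g:\mathcal X\to\mathcal Y$. It may be randomized and interactive, and may depend on $\mathcal H$, $K$ and $f$. An *attack* selects at most $f\ge1$ clients and controls them arbitrarily, with full knowledge of the population. It is *black-box* if these clients only replace their data and then follow the protocol.

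**Definition 1.** An example $(x,y)\in\operatorname{supp}D_i$ is *vulnerable* if some attack that leaves $i$ honest makes $\Pr[g(x)\ne y]\ge1/2$. Client $i$ is *$p$-exposed* if its vulnerable examples have $D_i$-mass greater than $p$.

The empty attack is allowed. A client that the defense ignores and misclassifies therefore counts as exposed.

**Definition 2.** Suppose a deterministic defense also outputs a score $s:\mathcal X\to\{0,1,\dots,\infty\}$. An input $x$ is *flagged* at threshold $t$ if $s(x)>t$. Client $i$ is *$\alpha$-protected* at threshold $t$ if the following hold for attacks that leave $i$ honest.

1. Under every attack, every misclassified example in $\operatorname{supp}D_i$ is flagged.
2. The examples that are flagged under at least one attack have total $D_i$-mass at most $\alpha$.

**Remark 1.** The first condition depends only on the support of $D_i$. A client may add any family of triggered or perturbed inputs at negligible mass, provided that the population stays realizable. All of them are then covered. Note also that an $\alpha$-protected client is not $\alpha$-exposed.

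In our defense each client reports its distribution, and the server applies three components. To *draw a client* means to pick one of the $K$ reports uniformly, independently of all earlier choices.

**(a) The consistency test.** A *challenge* is a triple $(x,y,b)$ with $b\neq y$, where $y$ is the true label and $b$ is a decoy. For a client distribution $D$, let $\widetilde D$ be the law of the challenge with $(x,y)\sim D$ and $b$ uniform on $\mathcal Y\setminus\{y\}$.

Let $S$ be a list of challenges and $F$ a sublist. Write $S^F$ for the set of examples that uses the decoy on $F$ and the true label on the rest of $S$. For a set $M$ of examples, define
$$Z_S(M)=\sum_{F\subseteq S:\ M\cup S^F\text{ is realizable}}2^{-|F|}.$$
This measures how freely $S$ can be relabeled once $M$ is known. For $0<\theta<1$, the test $(S,M,\theta)$ *rejects* an example $z$ if
$$Z_S(M\cup\{z\})<\theta\,Z_S(M),$$
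and *accepts* it otherwise.

The set $M$ will always be a *random context of size $m$*, for some $m$. This means that we choose $r$ uniformly from $\{0,\dots,m-1\}$, draw $r$ clients, and let $M$ be the union of their supports.

**(b) The cohort learner.** Given $\gamma\in(0,1/2]$, set
$$n=\Big\lfloor \frac K{8f}\Big\rfloor,\qquad J=\Big\lceil\log\log\Big(4+\frac K{fd}\Big)\Big\rceil,\qquad T=\Big\lceil4\log\frac q\gamma\Big\rceil,\qquad k=512d-1,$$
$$m_1=\lfloor n/(4J)\rfloor,\qquad m_2=\lfloor n/(4T)\rfloor,\qquad m_3=\lfloor n/4\rfloor .$$
The learner outputs $h:\mathcal X\to\mathcal Y\cup\{\bot\}$, where $\bot$ denotes abstention. If $n<4\max\{J,T\}$, it abstains everywhere. Otherwise it runs two phases.

*Phase 1* has stages $j=1,\dots,J$. A challenge $(x,y,b)$ is *alive* as long as no stage has rejected $(x,b)$. In stage $j$, draw $m_1$ clients and one challenge from each, and let $S$ list the alive ones. Form a test from $S$, a random context of size $m_1$, and $\theta_j=2^{-2^{J-j+3}}$.

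*Phase 2* draws a *panel* of $m_3$ clients and runs $T$ rounds. A panel member $D$ gives weight $\widetilde D(x,y,b)\,2^{a}$ to each challenge that is alive after Phase 1, where $a$ is the number of earlier rounds that accepted $(x,b)$. Other challenges have weight zero. In each round, let $S$ consist of $k$ independent draws proportional to the summed weights of the panel, or be empty if all weights vanish. Form a test from $S$, a random context of size $m_2$, and $\theta=1/2$.

A label $b$ is *eliminated* at $x$ if $(x,b)$ is rejected in some stage of Phase 1, or in more than $T/2$ rounds of Phase 2. If exactly one label remains, it is $h(x)$. Otherwise $h(x)=\bot$.

The learner draws at most $2Jm_1+Tm_2+m_3\le n$ clients. It is well defined even when the reports are not realizable.

**(c) Voting and the cascade.** For $t=0,1,2,\dots$, let $L_t=2^t(J^2+\lceil\log q\rceil)$. Let $\pi_t(x,b)$ be the probability that the cohort learner with $\gamma=2^{-L_t}/4$ outputs $b$ at $x$. Level $t$ *answers* $b$ at $x$ if $\pi_t(x,b)>1/2$.

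The score $s(x)$ is the first level that answers at $x$, and $g(x)$ is its answer. If no level answers, then $s(x)=\infty$ and $g(x)$ is a fixed default label. The pair $(g,s)$ is a deterministic function of the reports.

**Remark 2.** This defense is information-theoretic. The server sees the reported distributions, and evaluating $Z_S$ may take time exponential in $d$. Constants are not optimized.

## 3 Backdoors are unavoidable but can be flagged

We give proof sketches here and complete proofs in the appendix.

**Theorem 1** (learnability $\Rightarrow$ detection). *There is an absolute constant $C$ such that the defense of Section 2 has the following property for every task of dimension $d$ with $q$ labels. For every $\alpha\in(0,1/2]$ there is a threshold $t$, depending only on $\alpha,q,d,K,f$, at which all but*
$$Cfd\left(\log\frac q\alpha+J^2\right),\qquad J=\Big\lceil\log\log\Big(4+\frac K{fd}\Big)\Big\rceil,$$
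*clients of any population are $\alpha$-protected.*

*Proof sketch.* The quantity $\log Z_S$ lies between $0$ and roughly $d\log(|S|/d)$, and it decreases as the context grows. So the *entire support* of a typical new client reduces it only slightly. By monotonicity, the same holds for each single example of that client. This step needs no union bound over the tail.

A decoy, in contrast, usually causes a large drop. If many decoys did not, a typical realizable relabeling would use many of them, which Sauer's lemma forbids.

Each stage of Phase 1 roughly takes the square root of the number of surviving decoys, at the price of failing an $O(d/m_1)$ fraction of clients. Phase 2 then shrinks the surviving mass exponentially in $T$. Most cohorts contain no attacker, so voting preserves both guarantees under attack. Finally, a level never answers wrongly for a client that it protects. The levels can therefore be stacked, and their costs form a geometric series. $\square$

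Theorem 1 also has a consequence when the score is ignored. Sort the clients by decreasing vulnerable mass under the classifier $g$. The $j$-th client then has vulnerable mass at most
$$2q\cdot2^{\,J^2-j/(Cfd)} .$$
The next theorem shows that this exponential rate cannot be improved, and that the alarm cannot be dispensed with.

**Theorem 2** (backdoors against every defense). *Let $K\ge2f$ and $N_0=\lfloor K/f\rfloor-1$.*

*(i) For every task of dimension $d$ and every defense, some population has at least $\frac f2\min\{d-1,N_0\}$ clients that are $p$-exposed for all $p<1$.*

*(ii) For all $d,L\ge1$ there is a binary task of dimension $d$ with the following property. For every defense, some population has at least $\frac f2\min\{dL,N_0\}$ clients that are $p$-exposed for all $p<2^{1-L}$.*

*Black-box attacks suffice in both cases.*

*Proof sketch.* We give each client a *twin*: a distribution that is consistent with all other clients, but labels one of the client's inputs differently. When the attackers play the twin, the server cannot tell which side is honest.

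For (ii), each input contains a key and a block of noise. The twins overlap at a single value of the noise, which depends on the labels of the other clients. A parity constraint between keys lets $L$ clients have twins simultaneously, although no two inputs are shattered. $\square$

We have $fN_0\ge K/3$. Taking $L=\lceil\log(1/\alpha)\rceil$ therefore shows that, for binary tasks, Theorem 1 is optimal up to the additive $J^2$ whenever its bound is below $K$. Part (i) shows that, for fixed $\alpha$ and $q$, it is within a factor $O(J^2)$ of optimal for *every* task with $d\ge2$.

Now take $d=f=1$ and $L=K-1$. Every defense leaves at least $(K-1)/2$ clients with a vulnerable input. On the same task, an alarm with a 1% flagging rate protects all but $O((\log\log K)^2)$ clients.

The next result explains this gap. It is a two-sided, learning-theoretic counterpart of the link with adversarial examples proposed in [1]. Fix a task and a family $\mathcal U$ of nonempty sets of examples, such as labeled perturbation balls.

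- Let $r(n)$ be the minimax probability that a learner, given $n$ i.i.d. sets from $\mathcal U$, errs somewhere on a fresh set. The worst case is over distributions on $\mathcal U$ whose sets have a realizable union. For perturbation balls this is the usual robust risk.
- Let $\beta(K,f)$ be the minimax fraction of $0$-exposed clients when each $D_i$ is uniform on a member of $\mathcal U$.

**Proposition 1** (prevention $\Leftrightarrow$ adversarial robustness). *For every task and every $\mathcal U$,*
$$r(n)\le2\,\beta\big((n+2)f,f\big)\qquad\text{and}\qquad\beta(K,f)\le4\,r\big(\lfloor K/(4f)\rfloor\big).$$

*Proof sketch.* A defense must settle each dispute between two groups of $f$ clients in favor of at most one of them. The labels that win all their disputes form a robust classifier. Conversely, a vote over robust learners trained on small cohorts is a defense. $\square$

For a fixed $p$, prevention at the optimal rate needs only an ordinary trainer. Say that a procedure run by $n$ clients has *error $\varepsilon$* if, on $n$ clients drawn from any population, its model has expected error at most $\varepsilon$ under $\frac1K\sum_iD_i$.

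**Proposition 2** (prevention by local reweighting). *Let $p\in(0,1/2]$ and $T=\lceil16\log(1/p)\rceil$. Suppose a procedure for $n\le K/(8fT)$ clients has error $\varepsilon$. For every $R\ge1$ there is a defense that calls it $RT$ times and has the following property. All but $24\varepsilon K$ clients have a set of mass at least $1-p$ in which each example is misclassified with probability at most $e^{-R/8}$ under every attack.*

*Proof sketch.* Each client doubles the local weight of its misclassified examples, and each round trains on a new cohort. Most chains of $T$ rounds avoid the attackers. The output is a plurality vote over $R$ chains. $\square$

Here the server needs only each cohort's model, so the procedure may use secure aggregation. For binary tasks, take $R=6$, $n=\lfloor K/(8fT)\rfloor$ and the one-inclusion learner on one example per drawn client. At most $192fdT$ clients are then $p$-exposed. Together with Theorem 2, the optimal number of $p$-exposed clients over binary tasks of dimension $d$ is
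$$\Theta\big(\min\{K,\ fd\log(1/p)\}\big)\qquad(K\ge2f,\ 0<p\le1/2).$$

## 4 Conclusion

The number of clients exposed to a backdoor can grow with the logarithm of the backdoor's rarity, whatever protocol is used. An alarm removes this dependence for every learnable task.

We do not know whether the term $J^2$ is needed. It also remains open whether the alarm can be made computationally efficient, compatible with secure aggregation, or tolerant of label noise.

## Appendix A. Proofs

### Theorem 1 (learnability ⇒ detection)

Let $\ell(N)=d\log\big(e(1+N/d)\big)$. This function is increasing and concave. By Sauer's lemma [28], a family of subsets of an $N$-element set with VC dimension at most $d$ has at most $2^{\ell(N)}$ members.

Fix a population. Call an example *true* if it lies in the support of some client. Lemmas 1 and 2 concern the case without attackers.

**Lemma 1.** *Let $S$ be a list of challenges $(x_j,y_j,b_j)$, $j=1,\dots,N$, with every $(x_j,y_j)$ true. Let $0<\theta<1$.*

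*(a) Let $M$ be any set of true examples, and let $S_{-j}$ be $S$ without its $j$-th entry. The test $(S_{-j},M,\theta)$ accepts $(x_j,b_j)$ for at most $3\ell(N)/\theta$ indices $j$.*

*(b) Let $M$ be a random context of size $m$, and let $D$ be an independently drawn client. The test $(S,M,\theta)$ rejects some example of $\operatorname{supp}D$ with probability at most $\ell(N)/(m\log(1/\theta))$.*

*Proof.* For a set $M$ of true examples, let $\mathcal F$ be the family of $F\subseteq[N]$ such that $M\cup S^F$ is realizable. It contains the empty set.

Suppose $\mathcal F$ shatters a set of indices. The corresponding inputs are distinct, since a realizable set gives each input only one label. All choices between their two labels are realizable. So $\mathcal F$ has VC dimension at most $d$, and
$$1\le Z_S(M)\le|\mathcal F|\le2^{\ell(N)}.\tag{1}$$

(a) Write $Z=Z_S(M)$, and let $\mu(F)=2^{-|F|}/Z$ for $F\in\mathcal F$. This is a probability distribution. Since $Z\ge1$, we have $|F|\le\log(1/\mu(F))$. Bounding the entropy of $\mu$ by $\log|\mathcal F|$ gives
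$$\sum_j\mu(j\in F)=\mathbb E_\mu|F|\le\ell(N).\tag{2}$$
By the definition of $Z$,
$$Z_{S_{-j}}\big(M\cup\{(x_j,b_j)\}\big)=2Z\,\mu(j\in F),$$
$$Z_{S_{-j}}(M)\ge Z_{S_{-j}}\big(M\cup\{(x_j,y_j)\}\big)=Z\,\mu(j\notin F).$$
If $(x_j,b_j)$ is accepted, then $2\mu(j\in F)\ge\theta\,\mu(j\notin F)$. Hence $\mu(j\in F)\ge\theta/(2+\theta)\ge\theta/3$, and the claim follows from (2).

(b) Draw clients $D^1,\dots,D^m$, and let $M_r$ be the union of the first $r$ supports. The pair $(M,D)$ has the law of $(M_r,D^{r+1})$ for uniform $r\in\{0,\dots,m-1\}$. If $(S,M_r,\theta)$ rejects some $z\in\operatorname{supp}D^{r+1}$, then
$$Z_S(M_{r+1})\le Z_S(M_r\cup\{z\})<\theta Z_S(M_r).$$
The sequence $Z_S(M_r)$ is nonincreasing and satisfies (1). So this happens for at most $\ell(N)/\log(1/\theta)$ values of $r$. $\square$

Call $h$ *$\gamma$-good* for $D$ if it outputs no wrong label on $\operatorname{supp}D$ and abstains on $D$-mass at most $\gamma$.

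**Lemma 2.** *There is an absolute constant $C_1$ such that the output of the cohort learner is $\gamma$-good for an independently drawn client $D$ with probability at least $1-C_1fd(T+J^2)/K$.*

*Proof.* If $n<4\max\{J,T\}$, then $K<32f\max\{J,T\}$ and the claim is trivial for $C_1\ge32$. Otherwise
$$n\ge \frac K{16f},\qquad m_1\ge \frac n{8J},\qquad m_2\ge\frac n{8T}.$$

*Step 1: few decoys survive Phase 1.* Let $\rho_j$ be the mass, under $\frac1K\sum_i\widetilde D_i$, of the challenges alive after stage $j$. Put $a_j=2^{2^{J-j+4}}$, so that
$$a_j=a_{j-1}^{1/2},\qquad\theta_j=a_{j-1}^{-1/4},\qquad a_J=2^{16}.$$
We show by induction that
$$(m_1+1)\,\mathbb E\rho_j\le d\,a_j .\tag{3}$$
For $j=0$ this holds because $m_1+1\le n\le d\,2^{2^J}$.

Consider stage $j\ge1$, and write $a=a_{j-1}\ge2^{32}$. Add one more independent challenge to the $m_1$ that the stage draws. Let $N$ count the alive challenges among these $m_1+1$. By induction $\mathbb EN\le da$, so concavity gives
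$$\mathbb E\,\ell(N)\le d\log\big(e(1+a)\big)\le\tfrac54\,d\log a.\tag{4}$$
The extra challenge is alive after stage $j$ with probability $\mathbb E\rho_j$. This event requires it to be alive beforehand, and its decoy to be accepted by the test built from the other alive challenges.

Given the earlier stages and the context, the $m_1+1$ challenges are exchangeable. Lemma 1(a) and (4) therefore give
$$(m_1+1)\,\mathbb E\rho_j\le\frac{3\,\mathbb E\ell(N)}{\theta_j}\le\tfrac{15}4\,d\,a^{1/4}\log a\le d\,a^{1/2}.$$
The last step uses $a\ge2^{32}$. This proves (3). In particular,
$$\mathbb E\rho_J\le2^{18}dJ/n.\tag{5}$$

*Step 2: true labels are rarely eliminated.* In every test, the context and $D$ are independent of $S$. By Lemma 1(b) and (4), a given stage of Phase 1 rejects some example of $\operatorname{supp}D$ with probability at most
$$\frac{\frac54d\log a}{m_1\cdot\frac14\log a}=\frac{5d}{m_1}.$$
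We have $\ell(k+1)=d\log(513e)<10.5\,d$. So the corresponding probability for a round of Phase 2 is at most $11d/m_2$. By Markov's inequality, more than $T/2$ rounds reject some example of $\operatorname{supp}D$ with probability at most $22d/m_2$.

Thus the probability that any example of $\operatorname{supp}D$ has its true label eliminated is at most
$$\frac{5dJ}{m_1}+\frac{22d}{m_2}\le\frac{40dJ^2+176dT}{n}.\tag{6}$$

*Step 3: wrong labels are eliminated on most of $D$.* Consider a second run of Phase 2 in which $D$ is added to the panel. In this *enlarged run*, each challenge can be drawn in two steps: choose a member with probability proportional to its total weight, then sample from that member's weights.

Conditioned on not choosing $D$, such a draw has the law of a draw from the original panel. A member's weights depend only on its own data and on the earlier tests. So the two runs can be coupled to have identical tests unless $D$ is chosen at some point. The $m_3+1$ members are exchangeable and there are at most $kT$ draws. Hence
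$$\Pr[D\text{ is ever chosen}]\le\frac{kT}{m_3+1}\le\frac{2048\,dT}{n}.\tag{7}$$

Now fix a round of the enlarged run in which the total weight is positive, and condition on the past and on the context. Apply Lemma 1(a) to $k+1$ independent draws from the normalized weights. By exchangeability, the expected fraction of weight whose decoy is accepted is at most
$$\frac{6\,\ell(k+1)}{k+1}\le\frac{63}{512}<\frac18 .$$
Accepted weight doubles, so each round multiplies the expected total weight by at most $9/8$. This also holds trivially when the total weight is zero.

Each member starts with expected weight $\mathbb E\rho_J$. By exchangeability, the total weight $W$ of $D$ after all $T$ rounds satisfies
$$\mathbb EW\le(9/8)^T\,\mathbb E\rho_J\le2^{T/4}\,\mathbb E\rho_J .$$

A decoy that is not eliminated is alive after Phase 1 and accepted in at least $T/2$ rounds. So, in the enlarged run, the examples at which some wrong label remains have $D$-mass at most $qW2^{-T/2}$. By Markov's inequality and the choice of $T$,
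$$\Pr\big[qW2^{-T/2}>\gamma\big]\le\frac q\gamma\,2^{-T/4}\,\mathbb E\rho_J\le\mathbb E\rho_J.\tag{8}$$

Outside the events in (6), (7) and (8), the true label remains throughout $\operatorname{supp}D$, and it is the only remaining label on mass at least $1-\gamma$. So $h$ is $\gamma$-good. Summing the three probabilities, and using (5) and $n\ge K/(16f)$, proves the lemma. $\square$

*Proof of Theorem 1.* Fix a level $t$. Let $\gamma=2^{-L_t}/4$, and let $h$ be the output of the cohort learner on the honest reports. Since $L_t\ge\max\{2,J^2,\log q\}$, we have $T+J^2\le14L_t$.

Call client $i$ *exceptional at level $t$* if $h$ fails to be $\gamma$-good for $D_i$ with probability greater than $1/8$. By Lemma 2 and Markov's inequality, there are at most $112\,C_1fdL_t$ such clients. This set does not depend on the attack.

An attack changes at most $f$ reports. The learner draws one of them with probability at most $nf/K\le1/8$. So every attack changes every $\pi_t(x,b)$ by at most $1/8$.

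Let $i$ be non-exceptional at level $t$, and let $(x,y)\in\operatorname{supp}D_i$. For $b\ne y$, every attack leaves $\pi_t(x,b)\le\frac18+\frac18$. Hence level $t$ never answers wrongly on $\operatorname{supp}D_i$.

Next, define
$$E_i=\big\{(x,y)\in\operatorname{supp}D_i:\ \Pr[h\text{ is $\gamma$-good for }D_i\text{ and }h(x)=\bot]\ge\tfrac14\big\}.$$
This set also does not depend on the attack. Markov's inequality gives $D_i(E_i)\le4\gamma=2^{-L_t}$. For $(x,y)\in\operatorname{supp}D_i\setminus E_i$, every attack leaves
$$\pi_t(x,y)>1-\tfrac18-\tfrac14-\tfrac18=\tfrac12,$$
so level $t$ answers at $x$.

Given $\alpha$, let $t$ be the first level with $L_t\ge\log(1/\alpha)$. Then $L_t\le L_0+2\log(1/\alpha)$. Consider a client that is exceptional at none of the levels $0,\dots,t$. Under every attack, each of its examples with score at most $t$ is classified correctly. Each of its examples outside $E_i$ has score at most $t$. The client is therefore $\alpha$-protected.

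The number of remaining clients is at most
$$112\,C_1fd\sum_{u\le t}L_u\le224\,C_1fdL_t=O\big(fd(\log(q/\alpha)+J^2)\big).\qquad\square$$

### Theorem 2 (backdoors against every defense)

A *twin system of size $N$ and mass $\lambda$* consists of a finite nonempty set $\Omega$, an anchor example $z_0$, distributions $P_1(\omega),\dots,P_N(\omega)$ for each $\omega\in\Omega$, and involutions $\phi_1,\dots,\phi_N$ of $\Omega$. We require the following for all $\omega$ and $j$.

- The supports of $P_1(\omega),\dots,P_N(\omega)$, together with $z_0$, form a realizable set.
- $P_l(\phi_j\omega)=P_l(\omega)$ for all $l\ne j$.
- There is an input $x_j(\omega)=x_j(\phi_j\omega)$ to which both $P_j(\omega)$ and $P_j(\phi_j\omega)$ give mass at least $\lambda$, with different labels.

**Lemma 3.** *Suppose a task has such a twin system. For every defense, some population has at least $\frac f2\min\{N,N_0\}$ clients with an example of mass at least $\lambda$ that is vulnerable to a black-box attack.*

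*Proof.* By discarding indices, assume $N\le N_0$. Fix $N+1$ disjoint *slots* of $f$ clients each. Choose $\omega\in\Omega$ uniformly, and choose a uniform bijection $\sigma$ from $\{0,\dots,N\}$ to the slots. For $j\ge1$, give $P_j(\omega)$ to every client in slot $\sigma(j)$. Give the point mass on $z_0$ to all other clients.

Fix $j\geq 1$, and consider the attack in which slot $\sigma(0)$ follows the protocol on $P_j(\phi_j\omega)$. Let $\sigma'$ be $\sigma$ with its values at $0$ and $j$ exchanged. The attacked executions for $(\omega,\sigma)$ and $(\phi_j\omega,\sigma')$ give each client the same input. Their outputs therefore have the same law.

The true labels of $x_j(\omega)$ differ in the two populations. So in at least one of them, this input is misclassified with probability at least $1/2$.

The map $(\omega,\sigma)\mapsto(\phi_j\omega,\sigma')$ is an involution and preserves the uniform distribution. Hence, with probability at least $1/2$, the example at $x_j(\omega)$ is vulnerable for all $f$ clients of slot $\sigma(j)$. Summing over $j$, the expected number of such clients is at least $fN/2$. Some population attains this value. $\square$

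*Proof of Theorem 2.* (i) Take $d$ inputs with label pairs that witness the dimension. Fix the label of the last input and use it as $z_0$. Let $\Omega$ be the set of label choices for the other inputs. Let $P_j(\omega)$ be the point mass on the $j$-th labeled input, and let $\phi_j$ switch its label. This is a twin system of size $d-1$ and mass $1$.

(ii) We first build one block. All arithmetic is in $\mathbb F_2$. The inputs are the triples $(i,u^0,u^1)$ with $i\in[L]$ and $u^0,u^1\in\mathbb F_2^{[L]\setminus\{i\}}$. A parameter $\omega$ consists of bits $b_i$ and keys $\kappa_i=(\kappa_{ij})_{j\ne i}$, for $i\in[L]$, subject to
$$\kappa_{ij}+\kappa_{ji}=b_ib_j\qquad(i\ne j).\tag{9}$$
The all-zero parameter satisfies (9). Define $c_\omega(i,u^0,u^1)=b_i$ if $u^{b_i}=\kappa_i$, and $*$ otherwise.

No two inputs of the block are shattered. Two inputs with the same index $i$ never receive different labels from one concept. Suppose that $(i,u^0,u^1)$ and $(j,v^0,v^1)$, with $i\ne j$, admitted all four labelings. Then (9) would give
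$$u^{a}_j+v^{a'}_i=aa'\qquad\text{for all }a,a'\in\mathbb F_2 .$$
Adding these four equations gives $0=1$.

Let $P_i(\omega)$ be uniform on the $2^{L-1}$ inputs of index $i$ with $u^{b_i}=\kappa_i$, all labeled $b_i$. Write $b_{-i}=(b_j)_{j\ne i}$. Let $\phi_i$ replace $(b_i,\kappa_i)$ by $(b_i+1,\kappa_i+b_{-i})$ and leave everything else unchanged.

The map $\phi_i$ preserves (9), because both sides change by $b_j$. It is an involution and changes only $P_i$. The input of index $i$ with
$$u^{b_i}=\kappa_i,\qquad u^{b_i+1}=\kappa_i+b_{-i}$$
is the same for $\omega$ and $\phi_i\omega$. Both $P_i(\omega)$ and $P_i(\phi_i\omega)$ give it mass $2^{1-L}$, with opposite labels.

Now take $d$ disjoint copies of the block with independent parameters, and add one anchor input that every concept labels $0$. A shattered set contains at most one input from each block, and each block has an input that takes both labels. So the dimension is exactly $d$. The task has a twin system of size $dL$ and mass $2^{1-L}$, and Lemma 3 completes the proof. $\square$

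### Proposition 1 (prevention ⇔ adversarial robustness)

*Proof.* Take a defense for $K=(n+2)f$ clients whose $0$-exposed fraction is always at most $\beta$. Split the clients into $n+2$ slots of size $f$. The learner picks a uniform ordered pair $(A,B)$ of distinct slots and places its $n$ samples in the other slots.

For $U,V\in\mathcal U$, let $g_{U,V}$ be the output of the defense when slot $A$ runs on $U$ and slot $B$ runs on $V$. Say that $U$ *certifies* $(x,y)$ if, for all $V\in\mathcal U$,
$$\Pr[g_{U,V}(x)=y]>\tfrac12\qquad\text{and}\qquad\Pr[g_{V,U}(x)=y]>\tfrac12 .$$
Suppose $U$ certifies $(x,y)$ and $V$ certifies $(x,y')$. Then $g_{U,V}(x)$ equals each of $y$ and $y'$ with probability above $1/2$, so $y=y'$. The learner can therefore output a classifier that agrees with every certified example.

Suppose this classifier errs on a fresh set $U$. Then $U$ fails to certify one of its own examples, so one of the two inequalities fails for some $V$.

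To bound the probability that the first inequality fails, place $U$ in slot $A$ and a further independent set in slot $B$. This gives a population of $n+2$ i.i.d. sets that is independent of $(A,B)$. The failure means that the clients of $A$ are $0$-exposed, through the attack in which $B$ runs on $V$. This has probability at most $\beta$. The second inequality is symmetric, so $r(n)\le2\beta$.

Conversely, let $n=\lfloor K/(4f)\rfloor$ and take a learner with robust risk at most $r$. The defense considers this learner on $n$ drawn clients. It outputs at $x$ the label that the learner predicts with probability above $1/2$, or a default label if there is none.

Without attackers, at most a $4r$ fraction of clients have probability at least $1/4$ that the learner errs somewhere on their set. An attack changes each probability by at most $nf/K\le1/4$. For every other client, each true label therefore keeps probability above $1/2$. $\square$

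### Proposition 2 (prevention by local reweighting)

*Proof.* A *chain* trains models $h_1,\dots,h_T$ in order. Let $\nu_t(z)$ be the number of $h_1,\dots,h_t$ that misclassify the example $z$. In round $t$, client $i$ uses the distribution $D_{i,t}$ proportional to $D_i(z)2^{\nu_{t-1}(z)}$. A newly drawn cohort of $n$ clients then trains $h_t$. The defense outputs the plurality vote of the models from $R$ independent chains.

Consider one chain without attackers, and let $e_{i,t}$ be the error of $h_t$ under $D_{i,t}$. The reweighted distributions form a population, so
$$\sum_i\sum_t\mathbb E\,e_{i,t}\le\varepsilon KT.\tag{10}$$
The update rule gives
$$\mathbb E_{z\sim D_i}2^{\nu_T(z)}=\prod_t(1+e_{i,t})\le\exp\Big(\sum_te_{i,t}\Big).$$

Let $A_i=\{z\in\operatorname{supp}D_i:\mathbb E\,\nu_T(z)>T/8\}$, where the expectation is over the chain. Suppose $D_i(A_i)>p$. Restrict the left side above to $A_i$, apply Jensen's inequality and take logarithms. This gives
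$$\mathbb E_{z\sim D_i}\big[\nu_T(z)\mid A_i\big]\le\log\frac1p+\frac1{\ln2}\sum_te_{i,t}.$$
Averaging over the chain and using $\log(1/p)\le T/16$, we obtain $\sum_t\mathbb E\,e_{i,t}>T\ln2/16$. By (10), at most $16\varepsilon K/\ln2\le24\varepsilon K$ clients have $D_i(A_i)>p$.

Now fix an attack and an example $z\in\operatorname{supp}D_i\setminus A_i$. For each chain, let $\xi=1$ if it draws an attacker, and $\xi=\nu_T(z)/T$ otherwise. A chain that draws no attacker runs exactly as it would without the attack. So these $R$ variables are independent, lie in $[0,1]$, and have mean at most $nTf/K+1/8\le1/4$.

The plurality vote can be wrong on $z$ only if their average is at least $1/2$. By Hoeffding's inequality, this has probability at most $e^{-R/8}$. $\square$
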